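# The Limits of Estimating Worker Quality From Singly-labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset with one label per example records no disagreements between workers. Khetan, Lipton and Anandkumar (2018) proposed grading the workers against a trained classifier instead. Two questions follow: (1) How accurately can any method grade them? (2) What happens to a classifier that is retrained on these grades? We study both for balanced binary classification with Dawid–Skene workers of nonnegative skill.

Take $N$ labels, $m$ workers of root-mean-square skill $\sigma$, and a class of VC dimension $V$ whose best risk is at most $\nu\le 1/4$. If $N\ge m\log 2m$ and $N\sigma^2\gtrsim m$, we estimate the confusion matrix of a worker of skill $\theta$ with error of order
$$\sqrt{\frac mN}+\theta\,\min\Big\{1,\ \nu+\frac{V}{N\sigma^2}\log\Big(e+\frac{N\sigma^2}{V}\Big)\Big\}.$$
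For an explicit class with a known feature distribution, we prove a matching lower bound around every crowd whose confusion probabilities are bounded away from zero. When also $N\sigma^2\gtrsim V$, both bounds extend to designs that label some examples twice.

For the second question, we give a counterexample to the published excess-risk guarantee for Model Bootstrapped EM. For symmetric workers and finite classes, we compute the algorithm's worst-case population risk exactly, except at one critical noise level.

## 1 Introduction

The buyer of crowdsourced labels wants to know how reliable each worker is. Classical methods send the same example to several workers and compare their answers, which uses labels that could have gone to new examples.

Khetan, Lipton and Anandkumar (2018), henceforth KLA, proposed a way around this cost. Their algorithm, Model Bootstrapped EM (MBEM), trains a classifier, grades the workers against its predictions, and retrains with a corrected loss. Their Theorem 4.1 makes two claims. The first bounds the error of the estimated confusion matrices by a sampling term, the best risk in the class, and a term of order $\sqrt{V/N}$. The second says that the excess risk of the classifier tends to zero.

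Neither claim has a matching lower bound. A binary confusion matrix has only two parameters, so it is not evident that its estimation error should depend on $V$ at all. An estimator might find the noise rate without learning a good classifier.

**This paper determines** how far the two claims can be improved, in the balanced binary setting of that theorem.

* *Worker quality.* When $N\ge m\log 2m$ and $N\sigma^2\gtrsim m$, the term $\sqrt{V/N}$ can be replaced by one of order $V/(N\sigma^2)$ times a logarithm. Both this term and the best risk are multiplied by the worker's own skill (Theorem 1).
* *A matching lower bound.* For a class of affine subspaces, no estimator improves any term, including the logarithm. This holds around each crowd with confusion probabilities bounded away from zero (Theorem 2). Thus, in the worst case over classes, grading workers is as hard as learning the labels.
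* *Relabeling.* Suppose also that $N\sigma^2\gtrsim V$. Labeling $k$ examples twice caps the model-dependent relative error at order $1/(\sigma^2\sqrt k)$, and this is optimal for the same crowds.
* *The classifier.* The excess-risk claim fails on a three-point domain with perfect workers. For symmetric workers, finite classes and infinite data, we compute the worst risk reachable by further rounds, except at one critical noise level (Theorem 3). If the class prior is re-estimated, this risk jumps to $1$ above that level.

## 2 Related Work

The worker model is due to Dawid and Skene (1979). With redundant labels and no features, Zhang et al. (2014) estimate confusion matrices by spectral methods, and Bonald and Combes (2017) prove minimax bounds for worker reliabilities. Our $\sigma^2$ is the collective quality parameter of Karger et al. (2014).

Single labels do not identify noise rates without further assumptions; see Liu et al. (2023). Our term in $\nu$ is a quantitative form of this known obstruction. Scott (2015) obtains square-root rates for mixture proportions under a VC assumption. Tanno et al. (2019) and Ibrahim et al. (2023) study joint estimation of a classifier and confusion matrices, the latter with finite-sample upper bounds under anchor-point and specialist assumptions. We know of no earlier matching bounds for worker estimation over a VC class.

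For *learning* under bounded noise, the fast rate and its logarithm are due to Massart and Nédélec (2006), and our upper bound uses a localization argument of the same kind. Centering labels to remove asymmetric noise is related to the peer loss of Liu and Guo (2020). A lower bound for learning does not imply one for estimating the noise. Indeed, Kong and Valiant (2018) estimate noise levels in linear models with far fewer samples than learning requires.

Property testing asks a related question. Blais et al. (2021) and Chen et al. (2026) prove sample lower bounds for distribution-free testing, and Alon et al. (2016) show that linear functions over $\mathbb F_2$ are hard to test from random examples. Our lower bound uses the standard second-moment method (Ingster and Suslina, 2003). It compares a planted target with independent labels of the same mean, as Diakonikolas et al. (2023) do for statistical query bounds. Varying the codimension of a planted subspace gives the sharp dependence on accuracy.

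Finally, hard-assignment EM is known to be asymptotically biased (Bryant and Williamson, 1978) and related to $k$-means (Celeux and Govaert, 1992). Section 5 identifies such a relation for MBEM and computes its cost.

## 3 Problem Formulation

Examples $(X,Y)$ are i.i.d., with $Y$ uniform on $\{\pm1\}$. The class $\mathcal F$ consists of $\{\pm1\}$-valued functions and has VC dimension $V\ge1$. We take it countable to avoid measurability questions. Write
$$R(f)=\mathbb P[f(X)\ne Y],\qquad c(f)=1-2R(f),\qquad b(f)=\mathbb E f(X).$$
The distribution is *$\nu$-admissible* if some $f^*\in\mathcal F$ has $R(f^*)\le\nu$.

Each label $Z$ comes from a worker $w$ drawn independently and uniformly from $[m]$. Given the examples and the workers, labels are independent, with
$$\pi^{(a)}_{yz}=\mathbb P[Z=z\mid X,\,Y=y,\,w=a]=\tfrac12\big(1+z(u_a+\theta_a y)\big).$$
We call $u_a$ the *bias* and $\theta_a\ge0$ the *skill* of worker $a$. A hammer has $\theta_a=1$ and a spammer has $\theta_a=0$. The crowd $\pi$ is *$\kappa$-noisy* if every entry $\pi^{(a)}_{yz}$ is at least $\kappa>0$. For vectors indexed by workers, put
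$$\langle v,v'\rangle=\frac1m\sum_a v_av'_a,\qquad \|v\|^2=\langle v,v\rangle,\qquad \sigma=\|\theta\|.$$
We assume $\sigma>0$.

The budget is $N$ labels. We label $k$ examples twice and $N-2k$ examples once, so $k=0$ is the singly-labeled case. The estimator sees features, labels and worker identities. Its error on a nonempty set $S\subseteq[m]$ is
$$\operatorname{err}_S(\widehat\pi,\pi)=\max_{a\in S}\max_{y,z}\big|\widehat\pi^{(a)}_{yz}-\pi^{(a)}_{yz}\big|.$$
KLA consider $S=[m]$. Throughout Section 4 and its proofs we assume
$$N\ge m\log 2m,\qquad 0\le k\le N/4,\qquad 0\le\nu\le1/4.$$
The letter $C$ denotes universal constants that may change between lines.

## 4 Algorithm

The covariance between a classifier $f$ and the labels of worker $a$ is $\theta_ac(f)$. Grading against $f$ therefore shrinks all skills by the same factor $c(f)$. We can bring this factor close to one by learning well, or we can measure it with doubly-labeled examples.

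### 4.1 Learning a model

Take four disjoint batches of $n=\lfloor N/8\rfloor$ singly-labeled examples, with empirical averages $P_1,\dots,P_4$. Let $\widehat u_a$ be $mP_1[\mathbb I[w=a]Z]$, clipped to $[-1,1]$. Choose worker weights and a rough classifier together:
$$(v,f_1)\in\arg\max_{v\in[0,1]^m,\ f\in\mathcal F}\ P_2\big[v_w(Z-\widehat u_w)f(X)\big]-\tfrac12\|v\|^2. \tag{1}$$
Then fix the weights and retrain:
$$f_2\in\arg\max_{f\in\mathcal F}\ P_3\big[v_w(Z-\widehat u_w)f(X)\big]. \tag{2}$$

### 4.2 Estimating the skills

The agreement of worker $a$ with a classifier $f$ is
$$M_a(f)=mP_4\big[\mathbb I[w=a](Z-\widehat u_a)f(X)\big]. \tag{3}$$

Suppose $k>0$. For an example labeled $Z,Z'$ by workers $w,w'$, put $U=v_wZ$ and $U'=v_{w'}Z'$. Let $K_1$ and $K_2$ be the empirical covariances of $(U,f_1(X))$ and $(U,U')$ over these $k$ examples. Let $\widehat c$ be $K_1/\sqrt{K_2}$ clipped to $[1/36,1]$, with $\widehat c=1$ if $K_2\le0$. For a suitable universal constant $C_0$, an upper confidence bound for $c(f_1)$ is
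$$\bar c=\widehat c+\frac{C_0}{\|v\|^2\sqrt k}. \tag{4}$$
Set $\bar c=\infty$ if $k=0$ or $v=0$.

### 4.3 The full procedure

**Algorithm 1.**

1. Compute $\widehat u$, then $(v,f_1)$ by (1), then $f_2$ by (2).
2. Compute the agreements (3) and the bound (4).
3. Set $\widehat\theta_a=\max\{0,\ M_a(f_2),\ M_a(f_1)/\bar c\}$.
4. Return $\widehat\pi^{(a)}_{yz}=\frac12(1+z(\widehat u_a+\widehat\theta_ay))$, clipped to $[0,1]$.

The algorithm needs no knowledge of $\nu$ or of the crowd. As in KLA's analysis, optimization over $\mathcal F$ is exact, and we make no claim about running time.

### 4.4 Performance guarantees and lower bounds

Put $\Gamma=N\sigma^2/V$, $\phi(\Gamma)=\log(e+\Gamma)/\Gamma$ and $\theta_S=\max_{a\in S}\theta_a$. Define
$$\eta_S=\sqrt{\frac{m\log(2|S|)}{N}},\qquad \Delta=\min\Big\{1,\ \nu+\phi(\Gamma),\ \frac1{\sigma^2\sqrt k}\Big\},\qquad \varepsilon_S(\pi)=\eta_S+\theta_S\Delta .$$
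The last entry of the minimum is infinite when $k=0$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose $N\sigma^2\ge Cm$, and if $k>0$ suppose also $N\sigma^2\ge CV$. For every $\nu$-admissible distribution and every fixed $S$, Algorithm 1 satisfies*
$$\operatorname{err}_S(\widehat\pi,\pi)\le C\,\varepsilon_S(\pi)$$
*with probability at least $0.9$.*

The lower bound uses one class for each $V$. Let $d=V-1$, and let $X=(x,s)$ be uniform on $\mathbb F_2^d\times\{\pm1\}$. For $H\subseteq\mathbb F_2^d$, let $g_H$ equal $-1$ on $H$ and $+1$ elsewhere. Define
$$\mathcal F_V=\{(x,s)\mapsto s\,g_H(x):\ H\text{ is an affine subspace or empty}\}.$$
This class has VC dimension $V$. A shattered set has distinct $x$-coordinates. Any $d+1$ affinely independent points are shattered, while among $d+2$ points one lies in the affine hull of the others.

Call $\pi'$ a *neighbor* of $\pi$ if it has the same biases and its skills arise in one of two ways. Either all skills of $\pi$ are multiplied by one factor in $[1/2,1]$, or one skill is raised by at most $\eta_S$.

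**Theorem 2.** *Let $\mathcal F=\mathcal F_V$, with uniform features.*

*(i) Let $\pi$ be any $\kappa$-noisy crowd. For every $S$ and every estimator, there are a neighbor $\pi'$ and a $\nu$-admissible distribution under which*
$$\operatorname{err}_S(\widehat\pi,\pi')\ge c_\kappa\,\varepsilon_S(\pi)$$
*with probability at least $1/3$. The constant $c_\kappa>0$ depends only on $\kappa$.*

*(ii) Let $\pi$ be any crowd with $\max_a|u_a|\le1/2$, possibly containing hammers. If $k=0$, $V\ge100$ and $N\sigma^2\le2^{V/8}$, the same conclusion holds with the bound $C^{-1}\theta_S\min\{1,\nu+1/\Gamma\}$.*

When $N\sigma^2\ge m$, a neighbor has root-mean-square skill between $\sigma/2$ and $2\sigma$. Hence $\varepsilon_S(\pi')$ and $\varepsilon_S(\pi)$ agree up to constants. So in the range of Theorem 1, $\varepsilon_S(\pi)$ is the optimal rate around each $\kappa$-noisy crowd, in the worst case over classes.

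For comparison, take single labels and $|u_a|\le1/2$. At the true matrices, KLA's quantity $1-2\beta$ is the average of $\theta_a^2/(1-u_a^2)$, which has order $\sigma^2$. Their stated error bound is therefore at best of order $\eta_{[m]}+\nu+\sigma^{-2}\sqrt{V/N}$. Its last term is $1/(\sigma\sqrt\Gamma)$, whereas the optimal term is $\theta_{[m]}\log(e+\Gamma)/\Gamma$.

The theorems also say how much relabeling is needed. Fix positive $\kappa$, $\sigma$ and $\nu$, take $S=[m]$, and let $N$ be large. With single labels the error stays bounded away from zero. To reach order $\eta_{[m]}$, the accuracy available from ground truth, it is necessary and sufficient to relabel on the order of $N/(m\log 2m)$ examples. For large $m$, this is less than one worker's share of the budget.

## 5 Examples

We now ask what the error in the grades does to the classifier. In this section each example has one label, workers are symmetric ($u=0$), $\mathcal F$ is finite, and $\nu=\min_{\mathcal F}R\in(0,1/2)$.

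*Population MBEM* replaces sample averages by expectations. Its first round maximizes $\mathbb E[Zf(X)]$ and so returns a risk minimizer $f_1$. Given $f_t$, it sets
$$\widehat\pi^{(a)}_{yz}=\mathbb P[Z=z\mid f_t(X)=y,\ w=a],\qquad f_{t+1}\in\arg\max_{f\in\mathcal F}\mathbb E[h(Z,w)f(X)].$$
Here $h$ is the posterior mean of the label under $\widehat\pi$, since KLA's weighted $0$–$1$ loss equals $(1-hf)/2$. Their theorem fixes the class prior at uniform. Their Algorithm 1 re-estimates it from the predictions. We treat both versions.

Call a rule $\widehat\pi\mapsto h$ a *valid correction* if labels generated by $\widehat\pi$ would satisfy $\mathbb E[h\mid Y]=\gamma Y$ for some $\gamma>0$. We require this whenever the skills of $\widehat\pi$ are nonnegative and not all zero. The posterior mean under the uniform prior is valid: it is $h=Z\widehat\theta_w/(1+Z\widehat u_w)$, and $\gamma$ is the average of $\widehat\theta_a^2/(1-\widehat u_a^2)$. The unbiased loss of Natarajan et al. (2013) is valid too. In both rules, workers of zero estimated skill get $h=0$.

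Lemma C.1 shows that every valid correction produces the same update, whatever the workers' skills:
$$f_{t+1}\in\arg\max_{f\in\mathcal F}\mathbb E[(Y-\bar\mu_t)f(X)],\qquad \bar\mu_t=\frac{\mathbb E[Y\mid f_t=1]+\mathbb E[Y\mid f_t=-1]}2. \tag{5}$$
For an unrestricted class, this thresholds $\mathbb E[Y\mid X]$ midway between two cluster means. That is a step of Lloyd's algorithm. The Bayes classifier thresholds at zero instead.

**A three-point counterexample.** Let $0<\zeta\le1/8$, and let $\mathcal F$ contain all classifiers on the following domain.

| Point | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| Probability | $\frac12-2\zeta$ | $\zeta$ | $\frac12+\zeta$ |
| Conditional mean of $Y$ | $-1$ | $-\zeta$ | $\frac{1/2-2\zeta+\zeta^2}{1/2+\zeta}$ |

The classes are balanced, $f_1=(-,-,+)$, and $\nu=2\zeta-\zeta^2$. We have
$$-1<\bar\mu_1=-\frac{2\zeta(1-4\zeta+2\zeta^2)}{1-4\zeta^2}<-\zeta .$$
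So $f_2=(-,+,+)$, which has risk $\nu+\zeta^2$. This classifier is a fixed point, because $\bar\mu_2=-4\zeta/(1+4\zeta)$ also lies in $(-1,-\zeta)$.

All the maximizers are unique, and the posterior weights are continuous at these matrices. By the law of large numbers, two rounds of sampled MBEM return $f_2$ with probability tending to one, with or without sample splitting.

Now take perfect workers and $\zeta=1/200$. In KLA's notation, $\epsilon\to16\nu<0.16$, and eventually $\beta_\epsilon\le2\epsilon(1-\epsilon)<0.27$. Their Theorem 4.1 then asserts excess risk $O(N^{-1/2})$, contradicting the example. The gap is in the proof of their Lemma A.1, which replaces $\beta_{\widehat\pi}(Y)$ by an upper bound although it multiplies a loss difference that can be negative.

**The worst case.** The next theorem gives the best guarantee that holds for all numbers of rounds.

**Theorem 3.** *Fix a symmetric crowd and $\nu\in(0,1/2)$. Let $R^*$ be the supremum of $R(f_T)$ for population MBEM over all $T$, all finite classes, and all balanced distributions with $\min_{\mathcal F}R=\nu$. Ties may be broken arbitrarily.*

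*(a) For every valid correction, including MBEM with the uniform prior,*
$$R^*=\frac{\nu(1-\nu)}{\nu^2+(1-\nu)^2}.$$

*(b) For MBEM with the re-estimated prior, put $D=(1+\sigma^2)(1-2\nu)^2-1$. Then*
$$R^*=\frac{\sigma^2-\sigma\sqrt D}{2(1+\sigma^2)}\quad\text{if }D>0,\qquad\qquad R^*=1\quad\text{if }D<0.$$

At $\nu=1/4$, part (a) gives $0.3$. For perfect workers, the jump in part (b) occurs at $\nu=(1-1/\sqrt2)/2\approx0.146$. The extremal examples use specially constructed classes and many rounds, so they do not conflict with KLA's experiments.

## 6 Conclusion

Single labels hide a common scale factor in the workers' skills. Under the conditions of Theorems 1 and 2, the worst-case uncertainty in this factor has the order of the risk of a well-trained classifier, and a small amount of relabeling reduces it. Ignoring the classifier's own errors biases the next round of training.

We leave open the extensions to multiclass and unbalanced labels, the logarithmic gap for crowds containing hammers, and the regimes excluded by the budget conditions of Theorem 1.

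# Appendix

## A Proof of Theorem 1

We use two standard results.

**(F1)** For every probability measure $Q$ and $0<\epsilon\le1$, the class $\mathcal F$ has an $L_2(Q)$ cover of radius $\epsilon$ and size at most $(C/\epsilon)^{2V}$ (Haussler, 1995). Dudley's inequality then gives, for fixed points $x_i$, reals $a_i$ and independent uniform signs $r_i$,
$$\mathbb E\sup_f\Big|\sum_i r_ia_if(x_i)\Big|\le C\Big(V\sum_ia_i^2\Big)^{1/2}.$$

**(F2)** Let $\mathcal G$ have an envelope $\bar g\le4$. Suppose that for all $Q$ and $0<\epsilon\le 1$ it has an $L_2(Q)$ cover of radius $\epsilon\|\bar g\|_{L_2(Q)}$ and size at most $(C/\epsilon)^{2V}$. If $\sup_{\mathcal G}Pg^2\le\rho^2\le P\bar g^2$, then the empirical average $P_n$ of $n$ samples satisfies
$$\mathbb E\sup_{\mathcal G}|(P_n-P)g|\le C\Big(\rho\sqrt{\frac{V\ell}n}+\frac{V\ell}n\Big),\qquad \ell=\log\frac{eP\bar g^2}{\rho^2}$$
(Chernozhukov et al., 2014, Corollary 5.1).

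Write $A=\langle v,\theta\rangle$ and $B=\langle v,u-\widehat u\rangle$. For fixed $v$ and $\widehat u$,
$$\Psi(f):=\mathbb E\big[v_w(Z-\widehat u_w)f(X)\big]=A\,c(f)+B\,b(f). \tag{6}$$
Three lemmas describe the stages of the algorithm.

**Lemma A.1.** *If $N\sigma^2\ge C_1(V+m)$ for a large universal $C_1$, then with probability at least $0.98$,*
$$\sigma/12\le\|v\|\le3\sigma,\qquad A\ge\sigma^2/12,\qquad |B|\le A/2,\qquad c(f_1)\ge1/36. \tag{7}$$

**Lemma A.2.** *Given the first two batches, if (7) holds, then $R(f_2)\le C(\nu+\phi(\Gamma))$ with probability at least $0.98$.*

**Lemma A.3.** *Given the first two batches, if (7) holds and $k>0$, then $0\le\bar c-c(f_1)\le C/(\sigma^2\sqrt k)$ with probability at least $0.98$.*

We first deduce the theorem. Given the first three batches, $M_a(f)$ has mean $\theta_ac(f)+(u_a-\widehat u_a)b(f)$ for $f\in\{f_1,f_2\}$. Both $M_a(f)$ and the unclipped $\widehat u_a$ average $n$ independent terms of size at most $2m$ and variance at most $4m$. Since $\eta_S\le1$, Bernstein's inequality and a union bound give, with probability at least $0.98$,
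$$|\widehat u_a-u_a|+|M_a(f)-\theta_ac(f)|\le C\eta_S\qquad(a\in S,\ f\in\{f_1,f_2\}). \tag{8}$$

Suppose $N\sigma^2\ge C_1(V+m)$. With probability at least $0.9$, (8) and the applicable lemmas all hold. Since $c(f_2)\le1$ and $\bar c\ge c(f_1)\ge1/36$, each entry of the maximum defining $\widehat\theta_a$ is at most $\theta_a+C\eta_S$. In the other direction,
$$M_a(f_2)\ge\theta_a-C\theta_a(\nu+\phi(\Gamma))-C\eta_S,\qquad \frac{M_a(f_1)}{\bar c}\ge\theta_a-\frac{C\theta_a}{\sigma^2\sqrt k}-C\eta_S,$$
where the second inequality applies when $k>0$. Together with $\widehat\theta_a\ge0$, these give $|\widehat\theta_a-\theta_a|\le C(\eta_S+\theta_a\Delta)$.

Otherwise, taking the theorem's constant at least $2C_1$, its hypotheses force $k=0$ and $\Gamma\le2C_1$. Then $\Delta$ is bounded below by a constant, and (8) gives $0\le\widehat\theta_a\le\theta_a+C\eta_S$. The same bound follows.

Finally, each matrix entry has error at most $(|\widehat u_a-u_a|+|\widehat\theta_a-\theta_a|)/2$. ∎

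### A.1 Proof of Lemma A.1

We have $\mathbb E\|u-\widehat u\|^2\le m/n$. Condition on $\widehat u$ and put
$$\Xi=\sup_{\|v'\|\le1}\ \sup_{f\in\mathcal F}\big|(P_2-P)[v'_w(Z-\widehat u_w)f(X)]\big|.$$
The expression inside the absolute value is linear in $v'$. At the cost of a factor two, we may restrict $v'$ to a $1/2$-net of the unit ball with at most $5^m$ points.

Symmetrize and condition on batch two. Let $n_{\max}$ be its largest workload. For each $v'$ in the net, the coefficients $a_i=v'_{w_i}(Z_i-\widehat u_{w_i})$ satisfy $\sum a_i^2\le4mn_{\max}$. By (F1), the supremum over $f$ of the signed sum has mean at most $C\sqrt{Vmn_{\max}}$. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $\sum a_i^2$. The maximum over the net therefore has mean at most $C\sqrt{(V+m)mn_{\max}}$.

Each workload $n_a$ satisfies $\mathbb Ee^{n_a}\le e^{2n/m}$, so $\mathbb En_{\max}\le\log m+2n/m\le Cn/m$. Hence $\mathbb E\,\Xi\le C\sqrt{(V+m)/n}$. For large $C_1$, Markov's inequality gives
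$$\tau:=\Xi+\|u-\widehat u\|\le\sigma/72$$
with probability at least $0.98$.

On this event, compare $(v,f_1)$ with $(\theta/2,f^*)$ in (1). By (6) and $c(f^*)\ge1/2$,
$$A\,c(f_1)+\tau\|v\|-\tfrac12\|v\|^2\ \ge\ \frac{\sigma^2}8-\frac{\tau\sigma}2>0.$$
Since $0\le A\le\sigma\|v\|$, this gives $\|v\|\le2(\sigma+\tau)\le3\sigma$. Since $\tau\|v\|-\|v\|^2/2\le\tau^2/2$, it also gives $A\,c(f_1)\ge\sigma^2/12$. The lower bounds on $A$, $\|v\|$ and $c(f_1)$ follow. Lastly, $|B|\le3\sigma\tau\le\sigma^2/24\le A/2$. ∎

### A.2 Proof of Lemma A.2

Let $p(f)=\mathbb P[f\ne f^*]$. Then $R(f)-R(f^*)\ge p(f)-2\nu$ and $|b(f)-b(f^*)|\le2p(f)$. By (6) and (7), whenever $p(f)\ge8\nu$,
$$\Psi(f^*)-\Psi(f)\ge A\,(p(f)-4\nu)\ge\sigma^2p(f)/24. \tag{9}$$

Consider $g_f=v_w(Z-\widehat u_w)(f-f^*)(X)$, with envelope $\bar g=4v_w$. Applying (F1) to the measure proportional to $\bar g^2Q$ verifies the covering condition of (F2). Since $w$ is independent of $X$, we have $Pg_f^2\le p(f)P\bar g^2$. Thus for $0<t\le1$,
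$$\mathbb E\sup_{p(f)\le t}|(P_3-P)g_f|\le C\Big(\sigma\sqrt{\frac{Vt\log(e/t)}n}+\frac{V\log(e/t)}n\Big). \tag{10}$$

Let $t_0=8\nu+L\phi(\Gamma)$ for a large constant $L$. We may assume $t_0<1$. If $t<p(f_2)\le\min\{2t,1\}$ for some $t\ge t_0$, then (2) and (9) force $(P_3-P)g_{f_2}\ge\sigma^2t/24$. By (10) and Markov's inequality, this has probability at most $C(\sqrt{y_t}+y_t)$, where $y_t=\log(e/t_0)/(\Gamma t)$.

Because $t_0\ge1/\Gamma$, we have $\log(e/t_0)\le2\log(e+\Gamma)$, so $y_{t_0}\le2/L$. Summing over $t=t_0,2t_0,4t_0,\dots$ gives $\mathbb P[p(f_2)>t_0]\le C/\sqrt L\le0.02$. Finally, $R(f_2)\le\nu+p(f_2)$. ∎

### A.3 Proof of Lemma A.3

Given $(X,Y)$, the variables $U,U'$ are independent with mean $\langle v,u\rangle+AY$. Hence
$$\operatorname{Cov}(U,f_1(X))=A\,c(f_1),\qquad \operatorname{Cov}(U,U')=A^2.$$
Also $\mathbb EU^2\le\|v\|^2$ and $\mathbb E(UU')^2\le\|v\|^4$. Apply Chebyshev's inequality to the five empirical means that make up $K_1$ and $K_2$. With probability at least $0.98$,
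$$|K_1-A\,c(f_1)|\le C\sigma/\sqrt k,\qquad |K_2-A^2|\le C\sigma^2/\sqrt k.$$

Put $\zeta=1/(\sigma^2\sqrt k)$. By (7), $|K_1/A-c(f_1)|\le C\zeta$ and $|K_2/A^2-1|\le C\zeta$. Therefore $|\widehat c-c(f_1)|\le C_2\zeta$ for a universal $C_2$. For small $\zeta$ this follows by taking the ratio, and otherwise it follows from the clipping.

Choose $C_0=9C_2$. By (7), the term added in (4) lies between $C_2\zeta$ and $144C_0\zeta$. ∎

## B Proof of Theorem 2

We compare the given crowd with a slightly worse crowd that labels a simpler target. Fix $\delta\in(0,1/2]$ and put $\lambda=1-2\delta$. Define three laws for the whole dataset.

* Under $\mathbb P_0$, the truth is $Y=s$ and the crowd is $(u,\lambda\theta)$.
* Under $\mathbb P_*$, the truth is $Y=sG$ and the crowd is $(u,\theta)$. Here $G$ is a sign of mean $\lambda$, drawn independently for each example.
* Under $\mathbb P_H$, the truth is $Y=sg_H(x)$ and the crowd is $(u,\theta)$.

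All three have balanced labels. The first and third are $0$-admissible, and the second is $\delta$-admissible.

When $\delta=2^{-j}$, choose $H$ at random as follows. Draw a uniform $j$-dimensional space of linear forms on $\mathbb F_2^d$, and let $H$ be a uniformly chosen common level set. Then $H$ has density $\delta$. Put $\mathbb Q=\mathbb E_H\mathbb P_H$.

**Lemma B.1.** *Let $\pi$ be $\kappa$-noisy and suppose $\delta\sigma^2\sqrt k\le\kappa/20$.*

*(a) We have $\mathrm{TV}(\mathbb P_*,\mathbb P_0)\le0.1$.*

*(b) If also $d\ge32$, $\delta=2^{-j}$ with $1\le j\le d/4$, and $N\sigma^2\delta\le\kappa^2jd/20$, then $\mathrm{TV}(\mathbb Q,\mathbb P_0)\le0.1$.*

**Lemma B.2.** *Let $k=0$ and $\max_a|u_a|\le1/2$. Then $\mathbb P_*=\mathbb P_0$. If $d\ge32$, $\delta=2^{-j}$ with $1\le j\le d/4$, and $N\sigma^2\delta\le d/12800$, then $\mathrm{TV}(\mathbb Q,\mathbb P_0)\le0.1$.*

**Lemma B.3.** *Let $\pi$ be $\kappa$-noisy, let $Y=s$, and put $t=\kappa\sqrt{m\log(1+|S|/4)/N}$. Raising the skill of a uniformly chosen worker in $S$ by $t$ changes the law of the data by at most $1/4$ in total variation.*

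We use the usual reduction to testing. Suppose a law and a mixture are within $1/4$ in total variation, and every crowd in the mixture is at $\operatorname{err}_S$-distance at least $\rho$ from the crowd of the first law. Then on one of these instances, any estimator errs by at least $\rho/2$ with probability at least $3/8$. The crowds $(u,\theta)$ and $(u,\lambda\theta)$ are at distance $\delta\theta_S$.

*Part (i).* We have $\Delta\le\Delta_1+\Delta_2$, where
$$\Delta_1=\min\Big\{\nu,\frac1{\sigma^2\sqrt k}\Big\},\qquad \Delta_2=\min\Big\{1,\phi(\Gamma),\frac1{\sigma^2\sqrt k}\Big\}.$$
It suffices to prove separate lower bounds of orders $\eta_S$, $\theta_S\Delta_1$ and $\theta_S\Delta_2$. Lemma B.3 gives the first. For $\nu>0$, Lemma B.1(a) with $\delta=\kappa\Delta_1/20$ gives the second.

For the third, put $c_0=\kappa^2/80$, and let $\delta=2^{-j}$ be the largest power of two not exceeding $c_0\Delta_2$. Then $\delta\sigma^2\sqrt k\le\kappa/20$. The inequality $\min\{1,\phi(\Gamma)\}\le3/\sqrt{e+\Gamma}$ gives $j\ge\frac12\log(e+\Gamma)$. Hence
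$$N\sigma^2\delta=V\Gamma\delta\le c_0V\log(e+\Gamma)\le2c_0Vj. \tag{11}$$
If $d\ge32$ and $j\le d/4$, the right side is at most $\kappa^2jd/20$, and Lemma B.1(b) applies.

Otherwise $V\le\max\{32,4j\}$, so $Vj2^{-j}\le16$. By (11) and $\theta_S^2\le m\sigma^2$,
$$(\theta_S\delta)^2\le32c_0\,m/N\le\eta_S^2.$$
In this case the first lower bound already implies the third.

*Part (ii).* For $\nu>0$, the identity $\mathbb P_*=\mathbb P_0$ with $\delta=\nu$ gives a bound of order $\theta_S\nu$. Next, let $\delta=2^{-j}$ be the largest power of two not exceeding $\min\{1/4,\ d/(12800N\sigma^2)\}$. Since $d\ge99$,
$$2^j\le\max\{4,\ 25600\cdot2^{(d+1)/8}/d\}\le2^{d/4}.$$
Lemma B.2 then gives a bound of order $\theta_S\min\{1,1/\Gamma\}$.

Every choice above has $\delta\le1/4$ or $t\le\eta_S$, so the crowds used are neighbors of $\pi$. ∎

### B.1 Proof of Lemma B.1

Suppose an example has true label $sg$ for a sign $g$. The likelihood ratio of one of its labels, relative to $\mathbb P_0$, is
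$$1+(g-\lambda)W,\qquad W=\frac{Z\theta_ws}{1+Z(u_w+\lambda\theta_ws)}.$$
Under $\mathbb P_0$, direct calculation gives
$$\mathbb E_0[W\mid X,w]=0,\qquad \mathbb E_0[W^2\mid X,w]=\frac{\theta_w^2}{1-(u_w+\lambda\theta_ws)^2}. \tag{12}$$
A $\kappa$-noisy crowd has $|u_a|+\theta_a\le1-2\kappa$. So $J_s:=\mathbb E_0[W^2\mid X]$ depends only on $s$ and is at most $J:=\sigma^2/(2\kappa)$. The hypothesis says that $16k\delta^2J^2\le0.01$.

*(a)* After averaging over $G$, a singly-labeled example has likelihood ratio $1$. A doubly-labeled example has ratio $1+(1-\lambda^2)WW'$, whose second moment is at most $1+16\delta^2J^2$. Thus $\chi^2(\mathbb P_*\|\mathbb P_0)\le e^{0.01}-1$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

*(b)* Let $H,H'$ be independent. Let $i$ be the dimension of the intersection of their spaces of linear forms, and let $\omega$ be the density of $H\cap H'$. Together the two spaces have dimension $2j-i$, so
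$$\omega=\delta^2\ \text{ if }i=0,\qquad \omega\le2^i\delta^2\ \text{ always}. \tag{13}$$
The first space contains at most $2^{jl}$ linearly independent $l$-tuples. Each lies in the second space with probability at most $2^{(j-d)l}$. Therefore
$$\mathbb P[i\ge l]\le2^{-l(d-2j)}\le2^{-ld/2}. \tag{14}$$

Put $\xi=g_H-\lambda$, $\xi'=g_{H'}-\lambda$ and $L_H=d\mathbb P_H/d\mathbb P_0$. By (12) and independence,
$$\mathbb E_0[L_HL_{H'}]=\big(\mathbb E_X[1+J_s\xi\xi']\big)^{N-2k}\,\big(\mathbb E_X[(1+J_s\xi\xi')^2]\big)^k.$$
The coordinates $x$ and $s$ are independent, and $\mathbb E_x[\xi\xi']=4(\omega-\delta^2)$. Both bases are nonnegative, so $1+y\le e^y$ gives
$$\mathbb E_0[L_HL_{H'}]\le\exp\Big(4NJ(\omega-\delta^2)_++kJ^2\,\mathbb E_x[\xi^2\xi'^2]\Big). \tag{15}$$

If $i=0$, then $\xi(x)$ and $\xi'(x)$ are independent. The exponent in (15) is then at most $16k\delta^2J^2\le0.01$.

If $i\ge1$, then $\xi^2\le4(\mathbb I_H+\delta^2)$ and (13) give $\mathbb E_x[\xi^2\xi'^2]\le32\cdot2^i\delta^2$. Using $k\le N/4$ and $\kappa\le1/2$, the exponent is at most
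$$2^i\delta^2(4NJ+32kJ^2)\le\frac{3N\sigma^2\delta}{\kappa^2}\,2^{i-j}\le\frac{3N\sigma^2\delta}{\kappa^2}\cdot\frac ij\le0.15\,id.$$
The middle step holds because $2^i/i$ is nondecreasing on the positive integers. The factor $j$ gained here is the source of the logarithm in the rate.

Since $e^{0.15}<2^{1/4}$, averaging with (14) yields
$$1+\chi^2(\mathbb Q\|\mathbb P_0)\le e^{0.01}+\sum_{l\ge1}2^{-ld/4}\le1.015.$$
Hence $\mathrm{TV}(\mathbb Q,\mathbb P_0)\le0.1$. ∎

### B.2 Proof of Lemma B.2

Given $(X,w)$, a label has mean $u_w+\lambda\theta_ws$ under both $\mathbb P_*$ and $\mathbb P_0$. This proves the first claim.

Call a worker *strong* if $\theta_a>1/4$. At most a fraction $16\sigma^2$ of the workers are strong. For an example assigned to a strong worker, replace the label by a sign $G$. Under $\mathbb P_H$ let $G=g_H(x)$, and under $\mathbb P_0$ let $G$ be independent with mean $\lambda$. Passing $sG$ through $\pi^{(w)}$ recovers the original data in both cases. It therefore suffices to bound the total variation for the modified data. Let $L_H$ now denote their likelihood ratio.

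Let $K$ count the revealed signs equal to $-1$, and let $\mathcal E=\{K\le d/8\}$. Under each $\mathbb P_H$, the mean of $K$ is at most $16N\sigma^2\delta\le d/800$. So $\mathbb Q(\mathcal E)\ge0.99$.

With $i$ and $\omega$ as in (13),
$$\mathbb E_0[L_HL_{H'}\mathbb I_{\mathcal E}]\le2^{id/8}\,\mathbb E_0[L_HL_{H'}2^{-iK}].$$
The last expectation factors over examples. Given a strong worker, the factor is
$$2^{-i}\frac\omega\delta+\frac{1-2\delta+\omega}{1-\delta}\le1+\frac{\omega-\delta^2}{1-\delta}.$$
Given any other worker $a$, we have $|u_a|+\theta_a\le3/4$, and (12) bounds the factor by $1+10\theta_a^2(\omega-\delta^2)_+$.

If $i=0$, both factors are at most $1$. In general $\omega\le\delta\le1/2$, so both are at most $1+32\theta_a^2\delta$. Averaging over workers, the product over examples is at most $e^{32N\sigma^2\delta}\le2^{d/8}$.

Let $L=\mathbb E_HL_H$. By (14),
$$\mathbb E_0[L^2\mathbb I_{\mathcal E}]\le1+\sum_{l\ge1}2^{-ld/2}\,2^{ld/8}\,2^{d/8}\le1.004.$$
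Hence $\mathbb E_0(L\mathbb I_{\mathcal E}-1)^2\le1.004-1.98+1=0.024$, and
$$\mathrm{TV}(\mathbb Q,\mathbb P_0)\le\tfrac12\big(\sqrt{0.024}+0.01\big)\le0.1.\qquad∎$$

### B.3 Proof of Lemma B.3

Since $t\le\kappa\eta_S\le\kappa$, the modified matrices are valid. Let $L_a$ be the likelihood ratio for raising $\theta_a$. Given the features, it is a product of $N$ independent factors of mean one,
$$1+\mathbb I[w=a]\,\frac{tZs}{1+Z(u_a+\theta_as)}.$$
For $a\ne a'$ the indicators are disjoint, so $\mathbb E[L_aL_{a'}]=1$. Also,
$$\mathbb EL_a^2\le\exp\big(Nt^2/(2\kappa m)\big)\le1+|S|/4.$$
The uniform mixture over $S$ therefore has $\chi^2\le1/4$, and its total variation distance is at most $1/4$. ∎

## C Proof of Theorem 3

Represent a classifier by the point $(b,c)=(b(f),c(f))$, and write $(b_t,c_t)$ for the point of $f_t$. Then $c_1=1-2\nu$. Since $\mathbb E[f\mid Y=y]=b+cy$, all such points lie in the diamond $|b|+|c|\le1$.

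Conversely, any finite set of points in the diamond can be realized. Take $X=(U,Y)$ with $U$ independent and uniform on $[0,1]$, and let the classifier for $(b,c)$ equal $+1$ exactly when $U\le(1+b+cY)/2$.

**Lemma C.1.** *Under a valid correction, if $c_t>0$, the update is (5). Equivalently, it maximizes*
$$c+\frac{c_tb_t}{1-b_t^2}\,b. \tag{16}$$
*With the re-estimated prior, the update maximizes $b_tb+\sigma^2c_tc$.*

In each part we find a potential that never decreases along the iteration, and that strictly increases whenever the update strictly improves its objective. For the lower bounds we use a *chain*: a class of $T$ points in which the first is the unique risk minimizer, and the objective at each point strictly prefers the next point to the current one. The potential strictly increases along a chain. Hence each round moves to a later point until the last is reached, and $f_T$ is the last point.

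*Part (a), upper bound.* Suppose $(b,c)$ scores at least as well as $(b_t,c_t)$ in (16). Then
$$c\,(1-b_t^2)\ge c_t(1-bb_t)\ge c_t\sqrt{(1-b^2)(1-b_t^2)}.$$
The middle expression is positive, so $c>0$ and $|b|<1$. Thus $c/\sqrt{1-b^2}$ is a potential of the required kind. Using $|b_T|\le1-c_T$,
$$c_T^2\ge c_1^2(1-b_T^2)\ge c_1^2\,c_T(2-c_T).$$
So $c_T\ge2c_1^2/(1+c_1^2)$. Substituting $c_1=1-2\nu$ into $R(f_T)=(1-c_T)/2$ gives the stated bound.

*Part (a), lower bound.* For small $\zeta>0$, define points
$$\tilde b_l=l\zeta,\qquad \tilde c_1=c_1,\qquad \tilde c_{l+1}=\tilde c_l\Big(1-(1-\zeta)\frac{\zeta\tilde b_l}{1-\tilde b_l^2}\Big).$$
The values $\tilde c_l$ strictly decrease. Each step raises the current objective (16) by $\zeta^2\tilde c_l\tilde b_l/(1-\tilde b_l^2)>0$.

Taking logarithms gives a Riemann sum. As $\zeta\to0$, the points therefore approach the curve $c=c_1\sqrt{1-b^2}$, uniformly for $b$ bounded away from $1$. This curve is interior to the diamond for $0\le b<b^*=(1-c_1^2)/(1+c_1^2)$, and at $b^*$ it has $c=2c_1^2/(1+c_1^2)$. Stopping at any fixed $b<b^*$ gives a chain for small $\zeta$. Its final risk can be made arbitrarily close to the bound.

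*Part (b), upper bound.* Put $p_t=(b_t,\sigma c_t)$. The update maximizes the Euclidean inner product with $p_t$. By Cauchy–Schwarz, the Euclidean norm is a potential, and every point on the segment from $p_t$ to $p_{t+1}$ has norm at least $|p_t|$. The diamond is convex, so along the whole polygonal path,
$$\sigma^2c_1^2\le b^2+\sigma^2c^2\le(1-|c|)^2+\sigma^2c^2.$$
If $D>0$, the outer inequality fails for $c$ strictly between the positive roots
$$c_\pm=\frac{1\pm\sigma\sqrt D}{1+\sigma^2}.$$
The path starts at $c_1>c_1^2>1/(1+\sigma^2)$, so by continuity it stays in $c\ge c_+$. The corresponding risk $(1-c_+)/2$ is the stated value.

*Part (b), lower bound.* In the coordinates $(b,\sigma c)$, take the points $\rho_l(\sin l\zeta,\cos l\zeta)$, where
$$\rho_1=\frac{\sigma c_1}{\cos\zeta},\qquad \rho_{l+1}=\rho_l\,\frac{1+\zeta^3}{\cos\zeta}.$$
Consecutive points have inner product $(1+\zeta^3)\rho_l^2>\rho_l^2$. While $l\zeta<\pi/2$, each step multiplies the second coordinate by $(1+\zeta^3)(1-\tan l\zeta\,\tan\zeta)<1$. For angles from $\pi/2$ to $\pi$, that coordinate is nonpositive. So the first point is the unique risk minimizer. For $l\zeta\le\pi$, we have $\rho_l=\sigma c_1(1+O(\zeta))$.

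If $D>0$, the circle of radius $\sigma c_1$ is interior to the rescaled diamond from angle zero until $c$ falls to $c_+$. Stopping just before that angle gives chains whose final risk approaches $(1-c_+)/2$.

If $D<0$, the whole circle is interior. Continue to within $\zeta$ of angle $\pi$, and append the point $(0,-\sigma)$. For small $\zeta$ the preceding point strictly prefers it, because $c_1<1$. This last point has risk $1$. ∎

### C.1 Proof of Lemma C.1

Balance gives $\mu_\pm:=\mathbb E[Y\mid f_t=\pm1]=\pm c_t/(1\pm b_t)$. Under $\widehat\pi$, worker $a$ has mean label $\theta_a\mu_\pm$ on class $\pm1$.

Let $\Lambda(\mu)$ be the mean of $h(Z,w)$ when each worker $a$ has mean label $\theta_a\mu$. This function is affine in $\mu$, and validity says that $\Lambda(\mu_\pm)=\pm\gamma$. Since $\mu_+>\mu_-$, the function $\Lambda(\mu)$ is a positive multiple of $\mu-\bar\mu_t$, where
$$\bar\mu_t=\frac{\mu_++\mu_-}2=-\frac{c_tb_t}{1-b_t^2}.$$
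Under the true crowd, $\mathbb E[h\mid X,Y]=\Lambda(Y)$. This proves (5) and (16).

With the re-estimated prior, Bayes' rule gives $h=\mathbb E[f_t(X)\mid Z,w]$. Given $w$, the label $Z$ is uniform, so $h=b_t+\theta_wc_tZ$. Therefore $\mathbb E[hf]=b_tb(f)+\sigma^2c_tc(f)$. ∎
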